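# From One Report to Many: How Often Should an Anytime Sensor Transmit?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a processing network, a sensor refines each sample with an anytime algorithm and transmits it once. This paper asks how much accuracy is lost by discarding the intermediate results, and how many reports per sample recover it. We consider steady-state mean-square estimation of a measured scalar Gauss–Markov signal of order $n$. Later reports supersede earlier ones, extra reports cause no congestion, and precision may grow with latency in any monotone way. For first-order stable or Brownian signals, the best single report is within the golden ratio of streaming every intermediate result, and this constant is sharp. For signals without poles in the open right half-plane, $O(n\log(2n)/\varepsilon)$ reports are within a factor $1+\varepsilon$ of streaming, regardless of time constants, noise levels and algorithm. In the worst case, $\Omega(n/\varepsilon)$ reports are necessary for small $\varepsilon$, and any fixed number loses a factor exponential in $n$. With a pole in the open right half-plane, no finite number of reports guarantees a bounded loss for all algorithms.

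## 1. Introduction

Robots and smart cameras often process their data before sending them to a fusion center. With an *anytime algorithm*, longer processing gives a more accurate measurement of an older state. Ballotta, Schenato and Carlone (2020a) formalize this trade-off in their model of *processing networks*. They compute the best preprocessing delay for a scalar system whose measurement noise is inversely proportional to that delay.

In their model each sample is transmitted once. An anytime algorithm, however, has a valid output throughout its run, so the sensor could send a rough value early and correct it later. The best possible use of the algorithm is to *stream* all its outputs, which takes infinitely many messages per sample. How far is one report from this benchmark, and how many reports close the gap?

An elementary answer is to report whenever the precision has grown by a factor $1+\varepsilon$. The number of reports then depends on the range of precisions that the algorithm traverses, which is infinite already in the model above. We seek a bound that holds for every algorithm.

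Related work on processing networks treats heterogeneous sensors and sensor selection (Ballotta et al., 2020b), and online choices between raw and processed data (Ballotta et al., 2022). Related work in control and robotics schedules the perception latency of successive samples (Pant et al., 2021; Aldana-López et al., 2023). These works choose one latency for each sample. Closer to our question, Nakahira et al. (2021) and Stenberg et al. (2021) show in specific models that combining fast, inaccurate components with slow, accurate ones can greatly outperform either kind alone. We ask how many such layers can ever be needed.

Related work in communications studies successive updates of the latest sample under a rate constraint (Jinan et al., 2020) and incremental redundancy (Arafa et al., 2020). There the trade-off is fixed by the coding model. To our knowledge, no earlier result bounds the number of refinements in terms of the order of the signal and the tolerated loss alone.

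This paper makes three contributions. First, after stating the problem in Section 2, we find the exact worst-case loss of one report for first-order stable or Brownian signals (Section 3). Second, we determine the worst-case number of reports needed at order $n$, up to a factor $O(\log 2n)$, and show that a finite number suffices exactly when no pole lies in the open right half-plane (Section 4). Third, we extend the bounds to networks, where giving identical sensors the same delay can lose a factor exponential in $n$ (Section 5). Section 6 discusses limitations and Section 7 concludes.

## 2. Estimation with several reports: problem formulation

### 2.1 Components of the model

**Dynamical system.** The monitored scalar signal $y_t$ is the output of a system driven by unit white Gaussian noise, with real, irreducible transfer function
$$G(s)=c_G\frac{\prod_{j=1}^{n'}(s-z_j)}{\prod_{i=1}^{n}(s-s_i)},\qquad c_G>0,\quad n'<n,\quad \operatorname{Re}z_j\le0 .$$
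Its impulse response is $h$. By spectral factorization, the condition on the zeros loses no generality, and scalar outputs of systems with several noise inputs are included. We call $G$ *non-explosive* if $\operatorname{Re}s_i\le0$ for all $i$. This allows integrator chains and undamped oscillators.

**Smart sensor.** A report on the sample taken at time $t$, delivered with total latency $\tau$, equals $y_t+v_t(\tau)$. The noise $v(\tau)$ is white, Gaussian and independent of $y$, with intensity $1/\rho(\tau)$. The *profile* $\rho:\mathbb R_+\to[0,\infty]$ is nondecreasing, right-continuous, finite near $0$ and not identically zero. The basic model of Ballotta et al. (2020a) has $G=\sigma_w/(s-a)$ and $\rho(\tau)=\tau/b$.

**Assumption 1 (Nested reports).** An earlier report on a sample equals a later one plus independent noise, as with a running average.

**Communication.** A *schedule* is a finite set $\mathcal T$ of latencies at which every sample is reported. Communication and fusion delays are included in $\rho$.

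**Assumption 2 (No congestion).** Reports are not lost, and $\rho$ does not depend on the schedule.

**Fusion center.** Only the latest report on each sample matters, so the sample of age $u$ is known with precision
$$\rho_{\mathcal T}(u)=\max\{\rho(\tau):\tau\in\mathcal T,\ \tau\le u\},\qquad \max\emptyset=0 .$$
Under streaming, it is known with precision $\rho(u)$.

### 2.2 The price of finitely many reports

Consider the estimator of $y_t$ that gives weight $g(u)$ to the data of age $u$. Its error variance is
$$J_\rho(g)=\|r\|^2+\int_0^\infty\frac{g(u)^2}{\rho(u)}\,du,\qquad r=h-h*g. \tag{1}$$
Here $\|\cdot\|$ is the norm of $L^2(\mathbb R_+)$, and $0/0=0$. We call $r$ the *residual* of $g$. The steady-state error is
$$p(\rho)=\inf_{g\in L^2}J_\rho(g)\in(0,\infty).$$
This is the dual control form of the Kalman–Bucy filtering problem (Kalman and Bucy, 1961). It covers all pole locations.

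**Problem 1.** Let $p_k(\rho)=\inf_{|\mathcal T|\le k}p(\rho_{\mathcal T})$. Determine the *price of $k$ reports*,
$$\Gamma_k(G)=\sup_\rho\frac{p_k(\rho)}{p(\rho)} .$$

Computing $p_1$ is the single-sensor problem of Ballotta et al. (2020a).

## 3. First-order signals: one report

**Theorem 1 (Golden ratio).** Let $G=\sigma_w/(s-a)$ with $a\le0$. For every profile,
$$p_1(\rho)\le\frac{1+\sqrt5}{2}\,p(\rho).$$
For $a=0$, some profile attains equality.

*Proof.* See Appendix B.

For these signals, no reporting scheme can reduce the error of the best single delay by more than $38.2\%$.

**Remark 1 (Linear profile).** Let $a=0$ and $\rho(\tau)=\tau/b$, and rescale so that $b=\sigma_w=1$. Then $p_1=\min_\tau(\tau+\tau^{-1/2})=3\cdot4^{-1/3}$. The optimality condition for (1) is $g(u)/u=\int_u^\infty r$. It is solved by $r=\mathrm{Ai}'/\mathrm{Ai}'(0)$, where $\mathrm{Ai}$ is the Airy function. Hence $p=-\mathrm{Ai}(0)/\mathrm{Ai}'(0)$ and $p_1/p\approx1.378$.

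## 4. Signals of order $n$: $k$ reports

### 4.1 A bound that depends only on the order

The following is the main result.

**Theorem 2 (Few reports suffice).** There is an absolute constant $C$ such that, for every non-explosive $G$ of order $n$ and every $k\ge1$,
$$\Gamma_k(G)\le\exp\left(\frac{Cn\log(2n)}{k}\right).$$

*Proof.* See Appendix D.

The reason is that only a bounded window of precisions is useful. Define
$$T=\inf\{u:\ u\rho(u)p(\rho)\ge1\},\qquad \rho^*=\frac1{T\,p(\rho)} . \tag{2}$$
For $R\ge1$, discard the data less precise than $\rho^*/R$ and stop refining at precision $R\rho^*$. This gives the profile
$$\rho^{[R]}=\min(\rho,R\rho^*)\,\mathbf 1\{\rho\ge\rho^*/R\}.$$

**Proposition 3 (Useful window).** There is an absolute constant $C_0\ge1$ with the following property. If $G$ is non-explosive of order $n$, $\rho$ is bounded, $0<\varepsilon\le1$ and $R\ge(C_0n/\varepsilon)^{56n}$, then
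$$p(\rho^{[R]})\le(1+\varepsilon)\,p(\rho).$$

*Proof.* See Appendix C.

The width of the window does not depend on the locations of the poles and zeros. For a bounded profile, the schedule behind Theorem 2 reports whenever $\rho/\rho^*$ crosses one of at most $k$ thresholds. These thresholds depend only on $n$ and $k$.

### 4.2 Lower bounds

Integrator chains show that the dependence on the order cannot be avoided.

**Theorem 4 (Integrator chains).** Let $G=s^{-n}$.

1. For all $n,k\ge1$, $\ \Gamma_k(G)\ge1+\frac1{80}\left(1-e^{-n/(5k)}\right)$.
2. For all $n,k\ge1$, $\ \Gamma_k(G)\ge\sqrt{n/(8k)}$.
3. For each $k$ there is $c_k>0$ such that $\Gamma_k(G)\ge e^{c_kn}$ for all sufficiently large $n$.

*Proof.* See Appendix E.

By part 2, any constant-factor guarantee requires $\Omega(n)$ reports. Part 1 and Theorem 2 give the count for high accuracy.

**Corollary 5 (Number of reports).** Let $k^*(n,\varepsilon)$ be the least $k$ such that $\Gamma_k(G)\le1+\varepsilon$ for all non-explosive $G$ of order $n$. For $0<\varepsilon\le1/160$ and an absolute constant $C'$,
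$$\frac{n}{800\,\varepsilon}\le k^*(n,\varepsilon)\le\frac{C'n\log(2n)}{\varepsilon}.$$

### 4.3 Exponentially unstable signals

**Theorem 6 (Dichotomy).** For every $k\ge1$, $\Gamma_k(G)$ is finite if and only if $G$ is non-explosive.

*Proof.* See Appendix F.

Information about a mode growing as $e^{at}$ depreciates with age as $e^{-2au}$. If precision grows as $e^{2au}$, every stage of the computation is equally informative about that mode, and a few reports capture little of the total. The same mechanism underlies the equal-revenue distribution of auction theory.

## 5. Multiple sensors: common and staggered delays

Let $N$ sensors observe $y$ with independent noises and profiles $\rho_1,\dots,\rho_N$. Precisions add, so streaming from all sensors gives the error $p(\sum_i\rho_i)$. A common schedule gives the precision $(\sum_i\rho_i)_{\mathcal T}$. Theorems 1 and 2 therefore hold for heterogeneous networks, with $k$ reports per sensor and constants independent of $N$.

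A network can also imitate several reports by giving its sensors different delays.

**Corollary 7 (Staggering).** Consider $N\ge\lceil n\log(2n)\rceil$ identical sensors, each reporting once per sample, and a non-explosive $G$ of order $n$. Some choice of delays is within a factor $O(n\log(2n))$ of streaming. For $G=s^{-n}$ and large $n$, there is a profile for which every common delay is worse than this choice by a factor $e^{\Omega(n)}$.

*Proof.* Let $k=\lceil n\log(2n)\rceil$. By Theorem 2, some schedule $\mathcal T$ with at most $k$ elements is within a constant factor of streaming for the profile $N\rho$. Assign at least $\lfloor N/k\rfloor\ge N/(2k)$ sensors to each latency in $\mathcal T$. The resulting precision is at least $(N\rho)_{\mathcal T}/(2k)$, which by (1) costs at most another factor $2k$. For the second claim, choose $N\rho$ by Theorem 4(3) with one report. ∎

## 6. Limitations and extensions

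The bounds in Corollary 5 differ by a factor of order $\log(2n)$, and we do not know whether it is necessary. The constants in Section 4 are not optimized. The lower bounds use rapidly growing profiles, so a particular algorithm may need far fewer reports.

The estimated quantity is the measured scalar signal. Prediction of that signal is included, since it amounts to delaying the profile. Estimation of the full state, sensors with different output matrices, and delays that grow with traffic are not covered.

## 7. Conclusions

For first-order stable or Brownian signals, one well-timed report is within the golden ratio of the best use of an anytime algorithm. At order $n$ it can be exponentially worse. A nearly linear number of reports restores near-optimality for every non-explosive signal, while exponential instability rules out any guarantee uniform in the algorithm.

## Appendix A. Preliminaries

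A hat denotes the Laplace transform, so $\hat r=G(1-\hat g)$. We write $\|\cdot\|_I$ for the norm of $L^2(I)$.

**Bounded profiles.** Since $J_{\min(\rho,R)}(g)\le J_\rho(g)+\|g\|^2/R$, we have $p(\min(\rho,R))\to p(\rho)$ as $R\to\infty$. Also $p_k(\min(\rho,R))\ge p_k(\rho)$. Thus $\Gamma_k$ is unchanged if only bounded profiles are allowed. For these, $J_\rho$ is convex, coercive and lower semicontinuous on $L^2$, so it has a minimizer.

**Causal filters.** Let $F$ be bounded and analytic in $\mathbb C_+=\{\operatorname{Re}s>0\}$, and real on the real axis. It acts causally, so $\|Ff\|_{[0,U]}\le\|F\|_\infty\|f\|_{[0,U]}$ for all $U\le\infty$. The level sets $\{1/\rho>x\}$ are initial intervals. Integrating the squared inequality over $x$ gives
$$\int\frac{(Ff)^2}{\rho}\le\|F\|_\infty^2\int\frac{f^2}{\rho}. \tag{3}$$
This use of monotone weights is familiar from input-output stability theory (Freedman and Zames, 1968).

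**Lemma 8.** Let $\rho$ be bounded, let $g$ minimize $J_\rho$, and let $0\le\rho'\le\rho$. Then
$$p(\rho')\ge p(\rho)+\int\left(1-\frac{\rho'}{\rho}\right)\frac{g^2}{\rho}.$$

*Proof.* If $J_{\rho'}(f)<\infty$, optimality of $g$ gives
$$J_{\rho'}(f)=p(\rho)+\|h*(f-g)\|^2+\int\left[\frac{(f-g)^2}{\rho}+f^2\left(\frac1{\rho'}-\frac1\rho\right)\right].$$
Minimize the integrand pointwise in $f$. ∎

## Appendix B. Proof of Theorem 1

Rescale so that $\sigma_w=1$, and put $q(u)=\int_0^ue^{2as}ds$. As in Ballotta et al. (2020a), one report at latency $\tau$ has error $e^{2a\tau}\bar p(\tau)+q(\tau)$. Here $\bar p(\tau)$ is the positive root of $1+2ax-\rho(\tau)x^2$, taken as a limit when $\rho(\tau)\in\{0,\infty\}$.

Since $0<p_1<q(\infty)$, there is $u^*$ with $q(u^*)=p_1$. On $[0,u^*)$ the function $x(u)=e^{-2au}(p_1-q(u))$ is positive and satisfies $-x'=1+2ax$. The definition of $p_1$ gives $x\le\bar p$, and therefore
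$$\rho x^2\le1+2ax\le1 .$$

Let $c=(\sqrt5-1)/2$, so that $c+c^2=1$. The residual of a kernel $g$ satisfies $r'=ar-g$ and $r(0)=1$. Hence
$$-(cxr^2)'=cr^2+2cxrg\le(c+c^2\rho x^2)r^2+\frac{g^2}\rho\le r^2+\frac{g^2}\rho .$$
Integrating over $[0,u^*]$ gives $cp_1\le J_\rho(g)$, which is the claimed bound.

For equality, take $a=0$, with $\rho(u)=(1-u)^{-2}$ on $[0,1)$ and $\rho=\infty$ afterwards. Then $p_1=1$. The kernel $g=c(1-u)^{c-1}\mathbf 1_{[0,1)}$ is in $L^2$ and has residual $(1-u)_+^c$. Its cost is $(1+c^2)/(1+2c)=c$. ∎

## Appendix C. Proof of Proposition 3

We first build a causal filter that passes the frequencies where $|G|$ is large and blocks those where it is small, with almost no overshoot. Let
$$0<\eta\le\tfrac18,\qquad M=4n,\qquad K=(4M/\eta)^M .$$

**Lemma 9.** Let $G$ be non-explosive. For each $\gamma>0$ there is a real causal filter $F$ satisfying, in $\mathbb C_+$,
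$$|F|\le e^{2\eta},\qquad |F/G|\le K/\gamma,\qquad |(1-F)G|\le K\gamma. \tag{4}$$
Moreover, $F$ and $(1-F)G/\gamma$ have impulse responses in $L^2$, each bounded in modulus by $K/u$.

*Proof.* Each linear factor of $G$ has argument in $(-\pi/2,\pi/2)$ on $\mathbb C_+$. Thus $\zeta=(G/\gamma)^{1/M}$ has an analytic branch, positive on the real axis, with $|\arg\zeta|\le\pi/4$. Define
$$V(\zeta)=\frac{\eta e^{-\zeta}}{\zeta},\qquad \Psi=e^{-V},\qquad \Xi=\zeta^M(1-\Psi).$$
Set $F=\Psi(\zeta)$, so that $(1-F)G/\gamma=\Xi(\zeta)$. Note that $\Psi'=\Psi V(1+1/\zeta)$. We estimate these functions on the sector $|\arg\zeta|\le\pi/4$.

For $|\zeta|\le1/2$, put $x=\eta/|\zeta|$. Then $|V|\le x$ and
$$\operatorname{Re}V\ge xe^{-1/2}\cos\left(\tfrac\pi4+\tfrac1{2\sqrt2}\right)\ge\tfrac x4 .$$
Hence $|\Psi|\le e^{-x/4}\le M!(4/x)^M$ and $|\Psi'|\le\frac3{2\eta}x^2e^{-x/4}\le48/\eta$.

For $|\zeta|\ge1/2$, we have $|V|\le2\eta e^{-|\zeta|/2}$. Hence $|\Psi|\le e^{2\eta}$, $|1-\Psi|\le e^{2\eta}|V|$ and $|\Psi'|\le3e^{2\eta}|V|$.

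Combining the two cases, on the whole sector
$$|\Psi|\le\min(e^{2\eta},K|\zeta|^M),\qquad |1-\Psi|\le3e^{-|\zeta|/2},\qquad |\Psi'|\le\tfrac{64}\eta e^{-|\zeta|/2}.$$
In particular $|\Xi|\le3\cdot2^MM!\le K$, which proves (4). Using $x^je^{-x/4}\le4^jj!$, we also obtain
$$|\Psi'|,\ |\Xi'|\le Ae^{-|\zeta|/4},\qquad A=\frac{65\cdot4^MM!}{\eta}\le\frac KM .$$

Both $F$ and $(1-F)G/\gamma$ are bounded and $O(1/|s|)$ at infinity, so their impulse responses lie in $L^2$. Both extend continuously to the imaginary axis, including any poles and zeros of $G$ on it.

Along that axis, $|\zeta|$ takes each positive value at most $2n$ times. The total variation of $\arg\zeta$ is at most $2n\pi/M=\pi/2$. Each of the two frequency responses therefore has total variation at most
$$A\left(2n\int_0^\infty e^{-x/4}dx+\frac\pi2\sup_{x>0}xe^{-x/4}\right)\le3MA\le3K.$$
Integration by parts in the inverse Fourier transform bounds each impulse response by $3K/(2\pi u)\le K/u$. ∎

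The last step adapts the total-variation argument that LeVeque and Trefethen (1984) used for the Kreiss matrix theorem.

**Normalization.** With $T$ as in (2) and $p=p(\rho)$, replace $h(u)$, $g(u)$ and $\rho(u)$ by $\sqrt{T/p}\,h(Tu)$, $Tg(Tu)$ and $pT\rho(Tu)$. This divides all costs by $p$. We may thus assume
$$p(\rho)=\rho^*=1,\qquad \rho\le1\text{ on }[0,1),\qquad \rho\ge1\text{ on }[1,\infty).$$
Let $g$ be optimal, with residual $r$. Then $\|r\|\le1$ and $\|g\|_{[0,1]}\le1$. The identities below are verified by Laplace transforms in $\mathbb C_+$, and the constants in $O(\eta)$ are absolute.

**Step 1: splitting the impulse response.** Let $F_1$ be the filter of Lemma 9 for $\gamma=K^{-2}$. Let $\phi$ and $h_1$ be the impulse responses of $F_1$ and $(1-F_1)G$. Since $\hat r=G(1-\hat g)$,
$$\phi=(F_1/G)r+F_1g,\qquad h_1=(1-F_1)r+(1-F_1)Gg .$$
Causality and (4) give $\|\phi\|_{[0,1]}\le K^3+2$ and $\|h_1\|_{[0,1]}\le1+e^{2\eta}+1/K$. On $[1,\infty)$, Lemma 9 bounds these two norms by $K$ and $1/K$. Therefore
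$$1+\|\phi\|\le2K^3,\qquad \|h_1\|\le3,\qquad \|h_1\|_{[1,\infty)}\le\eta. \tag{5}$$
Put $d=h_1-r=G(g-\phi)$. Then $\|d\|\le4$.

**Step 2: removing high precisions.** Let $F_2$ be the filter for $\gamma=K^{-5}$, and set $\tilde g=F_2g$. Since $\tilde g=F_2\phi+(F_2/G)d$, we have $\|\tilde g\|\le5K^6$. The residual of $\tilde g$ is
$$\tilde r=h_1-F_2d+(1-F_2)G\phi .$$
The last term has norm at most $2/K\le\eta$. For the other two,
$$\|h_1-F_2d\|^2=\|r\|^2+2\langle h_1,(1-F_2)d\rangle+\|F_2d\|^2-\|d\|^2 .$$
The final difference is at most $16(e^{4\eta}-1)$. To bound the inner product, split it at $u=1$. By causality,
$$\|(1-F_2)d\|_{[0,1]}\le K^{-4}\|g-\phi\|_{[0,1]}\le\eta,$$
while $\|(1-F_2)d\|\le12$. By (5), the inner product is at most $3\eta+12\eta$. Hence $\|\tilde r\|^2\le\|r\|^2+O(\eta)$.

Take $R=K^{14}$. Using (3) and $1/\min(\rho,R)\le1/\rho+1/R$, we get
$$J_{\min(\rho,R)}(\tilde g)\le\|r\|^2+O(\eta)+e^{4\eta}\int\frac{g^2}\rho+\frac{25}{K^2}\le1+O(\eta).$$

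**Step 3: removing low precisions.** Let $U=\inf\{u:\rho(u)\ge1/R\}\le1$ and $g_0=\tilde g\,\mathbf 1_{[0,U)}$. By Cauchy–Schwarz and (3),
$$\|g_0\|_{L^1}\le\left(\int_0^U\rho\right)^{1/2}\left(\int\frac{\tilde g^2}\rho\right)^{1/2}\le R^{-1/2}e^{2\eta}\le\eta .$$
Thus $\Theta=(1-\hat g_0)^{-1}$ is a causal filter of norm at most $1/(1-\eta)$. The kernel $\Theta(\tilde g-g_0)$ vanishes on $[0,U)$ and has residual $\Theta\tilde r$. Applying (3) to the profile $\min(\rho,R)$ gives
$$p(\rho^{[R]})\le(1-\eta)^{-2}J_{\min(\rho,R)}(\tilde g)\le1+C_1\eta$$
for an absolute constant $C_1\ge8$.

Choose $\eta=\varepsilon/C_1$ and $C_0=16C_1$. Then $R=(C_0n/\varepsilon)^{56n}$. A larger $R$ can only decrease the error. ∎

## Appendix D. Proof of Theorem 2

We may take $\rho$ bounded and normalized as in Appendix C. Put
$$\Lambda=\lceil56n\log(4C_0n)\rceil,\qquad \rho^{(j)}=\rho^{[e^{j\Lambda}]} .$$
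Proposition 3 gives
$$1\le p(\rho^{(j)})\le1+4^{-j},\qquad j\ge1. \tag{6}$$
A finite set of *levels* defines a schedule $\mathcal T$: for each level $\ell$, report at the first latency where $\rho\ge e^\ell$, if there is one.

**Case $k<8\Lambda$.** Use the levels $-\Lambda+2\Lambda i/k$ for $0\le i<k$. Then $\rho_{\mathcal T}\ge e^{-2\Lambda/k}\rho^{(1)}$, so
$$p(\rho_{\mathcal T})\le\tfrac54e^{2\Lambda/k}\le e^{4\Lambda/k}.$$

**Case $k\ge8\Lambda$.** Let $m\ge1$ be the largest integer with $2\Lambda4^m\le k$. For $j=1,\dots,m$, divide the two intervals $(j-1)\Lambda\le|\ell|\le j\Lambda$ into cells of length $\Delta_j=2^j4^{-m}\le1/2$. Use all endpoints as levels. Their number is $1+2\Lambda4^m(1-2^{-m})\le k$.

Let $g$ be optimal for $\rho^{(m)}$, and define the measure $d\mu=(g^2/\rho^{(m)})\,du$. It is carried by the sets
$$B_j=\{u:(j-1)\Lambda\le|\log\rho^{(m)}(u)|\le j\Lambda\},\qquad 1\le j\le m.$$
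On $B_j$ we have $\rho_{\mathcal T}\ge e^{-\Delta_j}\rho^{(m)}$.

For $j\ge3$, we have $\rho^{(j-2)}\le\rho^{(m)}$ everywhere and $\rho^{(j-2)}\le\rho^{(m)}/2$ on $B_j$. Lemma 8 and (6) give
$$\mu(B_j)\le2\left(p(\rho^{(j-2)})-p(\rho^{(m)})\right)\le32\cdot4^{-j}.$$
The final bound also holds for $j\le2$, because $\mu$ has mass at most $5/4$. Using the kernel $g$ with the schedule $\mathcal T$,
$$p(\rho_{\mathcal T})\le p(\rho^{(m)})+\sum_{j=1}^m(e^{\Delta_j}-1)\mu(B_j)\le1+65\cdot4^{-m}\le1+\frac{520\Lambda}k .$$

In both cases $p_k(\rho)\le e^{520\Lambda/k}$, and $\Lambda=O(n\log(2n))$. ∎

## Appendix E. Proof of Theorem 4

Rescale $G$ so that $h(u)=\sqrt{2n-1}\,u^{n-1}$. For parameters $\kappa>0$ and $\delta\in[0,1)$, use
$$\rho(u)=\begin{cases}0,&u<\delta,\\ \kappa(1-u)^{1-2n},&\delta\le u<1,\\ \infty,&u\ge1.\end{cases}$$
Only ages in $[0,1]$ contribute to the infimum of (1). Indeed, $g$ is a multiple of $r^{(n)}$, and $r$ can be continued past $1$ by its Taylor polynomial of degree $n-1$ times an arbitrarily narrow smooth cutoff. For a schedule, dropping the integrals over $[1,\infty)$ gives a lower bound on the error.

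Put $t=1-u$, let $W$ be a Wiener process, and define the unit-variance process
$$\xi_t=\sqrt{2n-1}\int_0^t t^{-1/2}(1-s/t)^{n-1}\,dW_s .$$
The substitution $\theta(t)=t^{n-1/2}g(1-t)$ has dense range in $L^2[0,1]$. It turns the problem on $[0,1]$ into
$$P(\lambda)=\min_\theta\left\{\mathbb E\left(\xi_1-\int_0^1\theta\xi\right)^2+\int_0^1\frac{\theta^2}\lambda\right\}.$$
Thus $p(\rho)=P(\kappa\mathbf 1_{[0,1-\delta]})$ and $p(\rho_{\mathcal T})\ge P(\kappa\beta)$, where
$$\beta(t)=\max\{(t/t_j)^{2n-1}:t_j\ge t\}$$
and $t_j=1-\tau_j$ for the at most $k$ latencies $\tau_j\in\mathcal T\cap[\delta,1)$.

We use two facts. First, the inequality $1-s\ge1-s/t$ gives
$$c(t):=\mathbb E\,\xi_1\xi_t\ge\sqrt t. \tag{7}$$
Second, let $Z$ be a square-integrable random variable and $z(t)=\mathbb E\,Z\xi_t$. Cauchy–Schwarz, applied to $z(1)=\mathbb E\,Z(\xi_1-\int\theta\xi)+\int\theta z$, gives
$$P(\lambda)\ge\frac{z(1)^2}{\mathbb EZ^2+\int\lambda z^2}. \tag{8}$$

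**Part 1.** Take $\delta=0$ and $\kappa=1/4$. Let $\mathcal C$ be the covariance operator of $\xi$. It is positive semidefinite, with kernel bounded by $1$. The streaming optimizer satisfies $\theta=\kappa(c-\mathcal C\theta)$, so $\|\theta\|\le1/4$ and $|\mathcal C\theta|\le1/4$. By (7), $\theta\ge1/8$ on $[3/5,1]$. The proof of Lemma 8 applies to $P$ and yields
$$P(\kappa\beta)-P(\kappa)\ge\frac1{16}\int_{3/5}^1(1-\beta).$$
The intervals $(t_j-\frac1{5k},t_j]$ have total length at most $1/5$, and outside them $\beta\le e^{-n/(5k)}$. Since $P(\kappa)\le1$, the claim follows.

**Part 2.** We may assume $k\le2n$, since otherwise the bound is below $1$. Take $\delta=0$ and $\kappa=2n/k$. Since $\int\beta\le k/(2n)$, inequality (8) with $Z=\xi_1$ gives $P(\kappa\beta)\ge1/2$.

For streaming, let $\theta$ average over $[1-\ell,1]$ with $\ell=\kappa^{-1/2}$. By (7), $\mathbb E(\xi_1-\xi_t)^2\le2(1-t)$. Hence $P(\kappa)\le\ell+1/(\kappa\ell)=2\kappa^{-1/2}$, and the ratio is at least $\sqrt{n/(8k)}$.

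**Part 3.** Take
$$\delta=\tfrac1{48},\qquad d=\lfloor12^{-7k}n\rfloor,\qquad D=7kd,\qquad \kappa=12^{2D},$$
with $n$ large enough that $d\ge1$. Then $D\le n-2$.

*Streaming.* Let $t\in[1/2,1]$ and $0\le s<t$. On the disc $|\zeta-t|\le1/4$ we have $\operatorname{Re}\zeta\ge s/2$, hence $|1-s/\zeta|\le1$. Also $|\zeta|^{-1/2}\le2$ there. The kernel defining $\xi_t$, extended by zero to $s\ge t$, is of class $C^D$ in $t$. Cauchy's estimate bounds its $D$-th derivative by $3\sqrt n\,D!\,4^D$.

Taylor expansion at $1-\delta$ therefore approximates $\xi_t$ on $[1-2\delta,1]$ by a random polynomial of degree below $D$, with root-mean-square error at most $3\sqrt n\,12^{-D}$.

Let $\theta$ be the polynomial kernel on $[1-2\delta,1-\delta]$ that reproduces the value at $1$ of all polynomials of degree below $D$. The Legendre polynomials satisfy $L_j(3)\le6^j$, so
$$\|\theta\|^2=\frac1\delta\sum_{j<D}(2j+1)L_j(3)^2\le\frac{D^26^{2D}}\delta,\qquad \|\theta\|_{L^1}\le D6^D .$$
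Consequently
$$p(\rho)\le9n\,12^{-2D}(1+D6^D)^2+\frac{48D^26^{2D}}\kappa=O(n^34^{-D}). \tag{9}$$

*Any schedule.* Define
$$B(t)=\prod_j\left(\frac{t-t_j}{t+t_j}\right)^d,\qquad f(t)=t^nB(t),\qquad Z=\frac{\int_0^1f^{(n)}\,dW}{(n-1)!\sqrt{2n-1}} .$$
Taylor's formula at $0$ gives $z(t)=\sqrt t\,B(t)$. In particular $|z(1)|\ge(\delta/2)^{kd}=96^{-kd}$.

The Blaschke product $B$ has modulus at most $1$ in the closed right half-plane. Apply Cauchy's formula for $f^{(n)}(t)$ on the right half-disc of radius $2n$ centered at $0$. On its diameter $|\zeta|\le|\zeta-t|$, so for $0<t\le1$,
$$\frac{|f^{(n)}(t)|}{n!}\le\frac1{2\pi}\int_{-2n}^{2n}\frac{d\omega}{\sqrt{\omega^2+t^2}}+\frac12\left(1-\frac1{2n}\right)^{-n-1}\le\log\frac{5n}t+2 .$$
Hence $\mathbb EZ^2=O(n^2)$.

Where $\beta(t)>0$, write $\beta(t)=x^{2n-1}$ with $x=t/t_j\in[t,1]$. Then
$$\beta z^2\le x^{2n}(1-x)^{2d}\le(d/n)^{2d}\le1/\kappa .$$
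By (8), $p_k(\rho)=\Omega(n^{-2}96^{-2kd})$. Dividing by (9),
$$\Gamma_k(G)=\Omega\left(n^{-5}(4/3)^{2kd}\right),$$
which is exponential in $n$ for fixed $k$. ∎

## Appendix F. Proof of Theorem 6

Theorem 2 gives one direction. For the other, let $s_1$ be a pole with largest real part $a>0$, and take $\rho(u)=\eta e^{2au}$ with $\eta>0$.

A kernel of finite cost has $\hat r=G(1-\hat g)$ analytic in $\mathbb C_+$, so $\hat g(s_1)=1$. For a schedule with at most $k$ reports,
$$\int\rho_{\mathcal T}e^{-2au}du\le\sum_{\tau\in\mathcal T}\rho(\tau)\frac{e^{-2a\tau}}{2a}\le\frac{k\eta}{2a}.$$
Cauchy–Schwarz applied to $\hat g(s_1)=1$ then gives $p_k(\rho)\ge2a/(k\eta)$.

For streaming, fix $L>0$ and put $g_i(u)=L^{-1}e^{s_iu}\mathbf 1_{[0,L]}(u)$, so that $\hat g_i(s_i)=1$. Define the real kernel $g$ by
$$1-\hat g=\prod_{i=1}^n(1-\hat g_i).$$
This product cancels every pole of $G$ and is bounded in $\mathbb C_+$, so the residual $r$ lies in $L^2$. It does not depend on $\eta$.

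Each $e^{-au}g_i$ has $L^1$ norm at most $1$ and $L^2$ norm at most $L^{-1/2}$. Young's convolution inequality gives $\|e^{-au}g\|\le2^nL^{-1/2}$. Therefore
$$\frac{p_k(\rho)}{p(\rho)}\ge\frac{2a/k}{\eta\|r\|^2+4^n/L}.$$
Let $\eta\to0$ and then $L\to\infty$. ∎
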